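# The Number of Groups Needed to Stop Near the Noise Level: Least Squares versus General Convex Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Greedy group selection stops once every block of the gradient is small. Suppose that some vector with $k$ nonzero groups passes this test at level $\xi$. This paper determines how many groups an efficient algorithm needs in order to pass it at level $(1+\eta)\xi$. For condition number $\kappa\ge2$ and $0<\eta\le1$, the findings are that (1) least squares needs $\Theta(\kappa k/\eta)$ groups, a factor $1/\eta$ fewer than the Lasso uses; (2) logistic regression needs $\Theta(\kappa k/\eta^2)$ groups, where both lower bounds assume only $\mathrm P\ne\mathrm{NP}$; (3) for general convex smooth functions given by an oracle, the optimal number is asymptotic to $(\kappa-1)^2k/(\kappa\eta^2)$ as $\eta\to0$; and (4) Group Forward–Backward Orthogonal Matching Pursuit has a sharp threshold at $\sqrt\kappa\,\xi$, below which it can select every group.

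**Keywords:** group sparsity; stopping rule; Dantzig selector; logistic regression; hardness of approximation

**MSC:** 90C25; 68Q17; 62J07; 94A12

## 1. Introduction

Group feature selection seeks a vector $\beta\in\mathbb R^d$ that has few nonzero groups and fits a convex loss $Q$. The Group-FoBa-OMP algorithm of Peng, Zheng and Huang [1], one of a family of forward–backward methods [2–4], accepts a fit once $\|\nabla Q(\beta)\|_{2,\infty}$ falls below a threshold $\epsilon$. The yardstick for $\epsilon$ is the noise level $\xi>0$ of an unknown target $\beta^*$:

$$\|\beta^*\|_{2,0}\le k,\qquad \|\nabla Q(\beta^*)\|_{2,\infty}\le\xi. \tag{1}$$

Two different thresholds occur in [1]. Its theorem requires $\epsilon$ to exceed the noise level by a factor $2\sqrt2\kappa$, where $\kappa$ is a restricted condition number. Its synthetic experiments set $\epsilon$ equal to the noise level. We ask what it costs to move from the first choice to the second. Call $\beta$ *admissible* if

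$$\|\nabla Q(\beta)\|_{2,\infty}\le(1+\eta)\xi. \tag{2}$$

Given (1), how sparse an admissible vector can be found efficiently, and does the answer depend on the loss?

For least squares, (2) is the constraint of the Dantzig selector [5]. Its sparsest solution is the discrete Dantzig selector, which Mazumder and Radchenko [6] compute by integer programming. For small $\eta$, the best polynomial-time guarantees known to us come from the Lasso. Its solution is admissible, and the analyses in [7,8] give a support size of order $\kappa k/\eta^2$; see [9] for groups. A different task is to match the *value* $Q(\beta^*)$. There, $O(\kappa k)$ features suffice for general losses [10], and the exponent of $\kappa$ is optimal already for least squares under the Small-Set Expansion Hypothesis [11].

For the gradient test, least squares turns out to be strictly easier than other losses with the same condition number. Put

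$$\Lambda=\frac{(\kappa-1)^2}{\kappa\eta^2}.$$

Table 1 lists our bounds on the number of groups, divided by $k$.

**Table 1.** Sparsity factors for $0<\eta\le2$.

| Loss | Achievable | Not achievable |
|---|---|---|
| Least squares | $1+16\kappa/\eta$ | below $(\kappa-1)/\eta$, unless $\mathrm P=\mathrm{NP}$ |
| Logistic regression | $1+36\kappa/\eta^2$ | $\Lambda/500$, unless $\mathrm P=\mathrm{NP}$ |
| General, globally conditioned | $1+(1+\eta/2)^2\Lambda$ | below $\Lambda$, with $2^k$ queries |

The paper makes four contributions. (1) We give a backward–forward procedure that attains the first two upper bounds under restricted strong convexity. (2) We locate the critical threshold of Group-FoBa-OMP at $\sqrt\kappa\,\xi$, whereas the guarantees in [1,3] need a threshold of order $\kappa\xi$. (3) We prove NP-hardness results of matching order for the two models tested in [1]. (4) We find the exact leading constant for general convex smooth functions.

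## 2. Materials and Methods

### 2.1. Algorithm

Algorithm 1 starts from a possibly dense *anchor* $x$ with a small gradient. It then looks for a sparse vector with nearly the same gradient.

> **Algorithm 1: Tilted Group Pursuit**
>
> **Input:** anchor $x$, tolerance $\tau>0$, smoothness constant $\rho_+$.
>
> **Initial:** $\beta=x$, $\ \pi=\tau^2/(2\rho_+)$, $\ \tilde Q(\cdot)=Q(\cdot)-Q(x)-\langle\nabla Q(x),\cdot-x\rangle$.
>
> **Backward sweep:** for each group $g$ with $x_g\neq0$, put $p_g=\min\{1,\rho_+\|x_g\|/\tau\}$. Either drop the group ($\beta_g=0$) or keep it ($\beta_g=x_g/p_g$), whichever minimizes $\tilde Q(\beta)+\pi\cdot\mathbf 1\{g\text{ is kept}\}$.
>
> **Forward steps:** while some group has $\|\nabla\tilde Q(\beta)_g\|\ge\tau$, replace $\beta_g$ by $\beta_g-\nabla\tilde Q(\beta)_g/\rho_+$.
>
> **Output:** $\beta$.

We use the following notation. The groups partition $\{1,\dots,d\}$ and may have different sizes. The vector $\beta_g$ agrees with $\beta$ on group $g$ and vanishes elsewhere. The norm $\|\cdot\|$ is Euclidean. The quantities $\|\beta\|_{2,0}$, $\|\beta\|_{2,1}$ and $\|\beta\|_{2,\infty}$ are the number of nonzero terms, the sum and the maximum of the $\|\beta_g\|$. We take $k\ge1$.

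Throughout, $Q$ is convex and differentiable, and $D_\beta(t)=Q(\beta+t)-Q(\beta)-\langle\nabla Q(\beta),t\rangle$. We use the restricted strong convexity constants of [1], with sparsity counted in groups. For every $\beta$,

$$D_\beta(t)\le\frac{\rho_+}{2}\|t\|^2\ \text{ if }\|t\|_{2,0}\le1,\qquad D_\beta(t)\ge\frac{\rho_-}{2}\|t\|^2\ \text{ if }\|t\|_{2,0}\le s. \tag{3}$$

Here $\rho_->0$, the integer $s$ may exceed the number of groups, and $\kappa=\rho_+/\rho_-$. We call $Q$ *globally $\kappa$-conditioned* if both inequalities hold for all $t$. The hard instances of Section 3 have this stronger property.

Two anchors will be used.

- For quadratic $Q$, we take $\tau=\eta\xi$ and solve the second-order cone program
$$x\in\arg\min\{\|\beta\|_{2,1}:\ \|\nabla Q(\beta)\|_{2,\infty}\le\xi\}. \tag{4}$$
- For general $Q$, the feasible set in (4) need not be convex. We then take $\tau=\eta\xi/2$, $\lambda=(1+\eta/2)\xi$ and the group Lasso solution
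$$x\in\arg\min\{Q(\beta)+\lambda\|\beta\|_{2,1}\}. \tag{5}$$

A minimizer in (5) exists because $Q(\beta)\ge Q(\beta^*)-\xi\|\beta-\beta^*\|_{2,1}$ and $\lambda>\xi$. As in [1], we treat convex subproblems as solved exactly. Small errors in the feasibility and optimality conditions used below affect only the constants. Neither $k$ nor $\rho_-$ has to be known.

### 2.2. Theoretical Results

**Theorem 1.** *Assume (1) and (3).*

*(a) If $Q$ is quadratic, $\eta>0$ and $s\ge32\kappa k$, then Algorithm 1 with anchor (4) returns an admissible $\beta$ with*
$$\|\beta\|_{2,0}\le(1+16\kappa/\eta)\,k.$$

*(b) If $0<\eta\le2$ and $s\ge512\kappa k/\eta^2$, then Algorithm 1 with anchor (5) returns an admissible $\beta$ with*
$$\|\beta\|_{2,0}\le(1+36\kappa/\eta^2)\,k.$$

The proof rests on two lemmas. The first analyzes the algorithm for an arbitrary anchor. The sweep derandomizes Maurey's sampling argument [12,13]. Following it with descent steps, in order to shrink the gradient, is in the spirit of [14].

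**Lemma 1.** *Algorithm 1 stops with $\|\nabla Q(\beta)-\nabla Q(x)\|_{2,\infty}<\tau$. Both $\|\beta\|_{2,0}$ and the number of forward steps are at most $\sum_g\min\{1,2\rho_+\|x_g\|/\tau\}$.*

**Proof.** Let $N$ count the groups kept so far plus the forward steps taken so far. The potential $\Phi=\tilde Q(\beta)+\pi N$ starts at zero.

Suppose that group $g$ were kept with probability $p_g$ and dropped otherwise. The change in $\beta$ would have mean zero and second moment $\|x_g\|^2(1-p_g)/p_g$. By (3), the expected increase of $\Phi$ would be at most
$$\pi p_g(1-p_g)+\pi p_g\le\pi\min\{1,2p_g\}.$$
The algorithm takes the better of the two options, so it obeys the same bound.

By (3), a forward step lowers $\tilde Q$ by at least $\pi$, so it does not increase $\Phi$. Convexity gives $\tilde Q\ge0$. Hence $N\le\sum_g\min\{1,2p_g\}$ at all times, and the algorithm stops. At that point $\|\beta\|_{2,0}\le N$, and the gradient bound is the exit condition. □

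The second lemma extends (3) to dense directions. It is a nonquadratic form of Oliveira's transfer principle [15].

**Lemma 2.** *For all $\beta$ and $h$,*
$$\langle\nabla Q(\beta+h)-\nabla Q(\beta),h\rangle\ge\rho_-\|h\|^2-\frac{4\rho_+}{s}\|h\|_{2,1}^2.$$

**Proof.** Every $t$ is a convex combination of single-group vectors of norm $\|t\|_{2,1}$. Since $D_\beta$ is convex,
$$D_\beta(t)\le\frac{\rho_+}{2}\|t\|_{2,1}^2\qquad\text{for all }\beta,t. \tag{6}$$

Let $H=\|h\|_{2,1}>0$. Let $Z_1,\dots,Z_s$ be independent, each equal to $Hh_g/\|h_g\|$ with probability $\|h_g\|/H$, and let $Z$ be their average. Then $Z-h$ is a sum of $s$ independent centered terms, each of $\ell_{2,1}$ norm at most $2H/s$. Adding them one at a time and applying (6) gives
$$\mathbb E D_\beta(Z)\le D_\beta(h)+2\rho_+H^2/s.$$
Since $\|Z\|_{2,0}\le s$, the left side is at least $\frac{\rho_-}{2}\mathbb E\|Z\|^2\ge\frac{\rho_-}{2}\|h\|^2$. This bounds $D_\beta(h)$ from below. The same bound holds for $D_{\beta+h}(-h)$, and the sum of the two is the claim. □

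**Proof of Theorem 1.** Let $S$ be the set of nonzero groups of $\beta^*$, and put
$$h=x-\beta^*,\quad a=\sum_{g\in S}\|h_g\|,\quad T=\sum_{g\notin S}\|x_g\|,\quad I=\langle\nabla Q(x)-\nabla Q(\beta^*),h\rangle.$$
Then $\|h\|^2\ge a^2/k$ and $\|h\|_{2,1}=a+T$. In both cases $\|\nabla Q(x)\|_{2,\infty}+\tau\le(1+\eta)\xi$. By Lemma 1, the output is admissible and
$$\|\beta\|_{2,0}\le k+2\rho_+T/\tau. \tag{7}$$

(a) The vector $\beta^*$ is feasible in (4), so $\|x\|_{2,1}\le\|\beta^*\|_{2,1}$ and therefore $T\le a$. Lemma 2 gives
$$\frac{\rho_-a^2}{2k}\le I\le2\xi(a+T)\le4\xi a.$$
Thus $T\le a\le8k\xi/\rho_-$, and (7) gives the result.

(b) Put $\nu=\eta/2\le1$. On every nonzero group of $x$ we have $\nabla Q(x)_g=-\lambda x_g/\|x_g\|$. Hence
$$0\le I\le3\xi a-\nu\xi T.$$
It follows that $a+T\le4a/\nu$, and Lemma 2 again gives $I\ge\rho_-a^2/(2k)$. Therefore
$$\nu\xi T\le3\xi a-\frac{\rho_-a^2}{2k}\le\frac{9k\xi^2}{2\rho_-}.$$
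With $\tau=\nu\xi$, the last term of (7) is at most $9\kappa k/\nu^2=36\kappa k/\eta^2$. □

### 2.3. The Benefit of Tilted Group Pursuit

#### 2.3.1. Comparison with Group-FoBa-OMP

The algorithm of [1] keeps $j$ active groups and minimizes $Q$ over them after every change. While $\|\nabla Q(\beta)\|_{2,\infty}\ge\epsilon$, it adds the group with the largest gradient and stores the decrease of $Q$ as $\delta^{(j)}$, for the new value of $j$. It then repeatedly deletes the active group minimizing $Q(\beta-\beta_g)-Q(\beta)$, as long as this cost is below $\delta^{(j)}/2$ for the current $j$.

**Theorem 2.** *(a) Assume (1) and (3). Let $\theta=\kappa\xi^2/\epsilon^2<1$, $N=33\kappa^2k/(1-\theta)$ and $s\ge N+k+1$. Then Group-FoBa-OMP terminates and never holds more than $N$ groups.*

*(b) Let $1\le c<\sqrt\kappa$. There is a $k$ such that, for every $d\ge k$, some least squares problem with $d$ singleton groups satisfies (1) and (3) for all $s$, and Group-FoBa-OMP with any $0<\epsilon\le c\xi$ returns all $d$ groups.*

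**Proof.** (a) At any time, let $\beta^{(i)}$, for $i\le j$, be the latest iterate with $i$ active groups, and put $\Delta_i=Q(\beta^{(i)})-Q(\beta^*)$. Then
$$\Delta_i\le\Delta_{i-1}-\delta^{(i)}\qquad(1\le i\le j). \tag{8}$$
Indeed, a forward step creates an equality. A backward step replaces $\Delta_{j-1}$ by a number below $\Delta_j+\delta^{(j)}/2<\Delta_{j-1}$. This also shows that the list $(\Delta_0,\dots,\Delta_j,\infty,\infty,\dots)$ decreases lexicographically at each step. It takes finitely many values while $j\le N$, so it suffices to rule out $j=\lfloor N\rfloor+1$.

Consider the first time this value is reached. Write $h=\beta^{(i)}-\beta^*$. Expanding at $\beta^*$ gives $\Delta_i\ge\frac{\rho_-}2\|h\|^2-\xi\sqrt{i+k}\,\|h\|$, whence
$$\Delta_i\ge-\frac{(i+k)\xi^2}{2\rho_-},\qquad \rho_-\|h\|^2\le4\Delta_i+\frac{4(i+k)\xi^2}{\rho_-}. \tag{9}$$

For $i<j$, a forward step was taken from $\beta^{(i)}$, so $\Gamma=\|\nabla Q(\beta^{(i)})\|_{2,\infty}\ge\epsilon$. The gradient vanishes on the active groups. Expanding at $\beta^{(i)}$ therefore gives $\Delta_i\le\Gamma\sqrt k\|h\|-\frac{\rho_-}{2}\|h\|^2\le k\Gamma^2/(2\rho_-)$. Hence
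$$\delta^{(i+1)}\ge\frac{\Gamma^2}{2\rho_+}\ge\max\Big\{\frac{\epsilon^2}{2\rho_+},\frac{\Delta_i}{\kappa k}\Big\}. \tag{10}$$

Now fix $i=k+\lceil8\kappa^2k\rceil\le10\kappa^2k<j$. No group was deleted from $\beta^{(i)}$, so each active group has $\rho_+\|\beta^{(i)}_g\|^2\ge\delta^{(i)}$. At least $i-k$ of them lie outside the support of $\beta^*$. By (8) and (10), $\delta^{(i)}\ge\Delta_i/(\kappa k)$. Thus
$$8\kappa\Delta_i\le(i-k)\delta^{(i)}\le\rho_+\|h\|^2,$$
and (9) yields $\Delta_i\le(i+k)\xi^2/\rho_-$. Using (8)–(10) once more,
$$\frac{(j-i)\epsilon^2}{2\rho_+}\le\Delta_i-\Delta_j\le\frac{(j+2i+3k)\xi^2}{2\rho_-}.$$
So $(1-\theta)j\le3i+3k\le33\kappa^2k$, which contradicts $j>N$.

(b) Put $\xi=1/c$ and choose $\sigma\in(\kappa^{-1/2},\xi)$. Choose integers $W$ and $k$ with $1+1/W\le\kappa\sigma^2$ and $\sigma+W/k\le\xi$. Let $Q(\beta)=\frac12\|\mathbf 1-X\beta\|^2$, where $X$ has the columns
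$$X_j=e_j-\frac{1-\sigma}{W}\sum_{i=1}^We_{j-i}\qquad(e_i=0\text{ for }i\le0).$$
We have $\|X-I\|\le1-\sigma$ and $\|X_j\|^2\le1+1/W$. So (3) holds with $\rho_-=\sigma^2$ and $\rho_+=\kappa\sigma^2$.

Let $r_j=\min\{j/k,1\}$. Since $X$ is unit upper triangular, $\mathbf 1-r=X\beta^*$ for some $\beta^*$ supported on the first $k$ coordinates. Moreover $0\le\langle X_j,r\rangle\le\sigma+W/k$, so (1) holds.

When the first $t<d$ columns are active, the residual is the indicator of $\{t+1,\dots,d\}$. Its largest correlation with a column equals $1\ge\epsilon$, and only $X_{t+1}$ attains it. That column is added, with gain $1/2$. Back substitution shows that all active coefficients are at least $1$. Each deletion would then cost at least $1/2>1/4$, so none occurs. By induction all columns are selected. □

The case $c=1$ is the threshold used in the experiments of [1]. It can fail even when $\kappa$ is arbitrarily close to $1$.

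#### 2.3.2. Comparison with the Group Lasso

The next bound follows the counting argument of [7,8]. Its constant will be matched in Section 3.3.

**Proposition 1.** *Let $Q$ be globally $\kappa$-conditioned and satisfy (1). The solution of (5) with $\lambda=(1+\eta)\xi$ is admissible and has at most $(1+(1+\eta/2)^2\Lambda)k$ nonzero groups.*

**Proof.** Admissibility follows from the optimality conditions. Scale $Q$ so that $\rho_-=1$. Let $S$ and $h$ be as in the proof of Theorem 1, and put $u=\nabla Q(x)-\nabla Q(\beta^*)$. By [16, Theorem 2.1.12],
$$\|u\|^2+\kappa\|h\|^2\le(\kappa+1)\langle u,h\rangle.$$
Let $N$ groups outside $S$ be nonzero in $x$. Each has $\|u_g\|\ge\eta\xi$ and $\langle u_g,h_g\rangle\le0$. Therefore
$$N\eta^2\xi^2\le(\kappa+1)\|u_S\|\|h_S\|-\kappa\|h_S\|^2-\|u_S\|^2\le\frac{(\kappa-1)^2}{4\kappa}\|u_S\|^2.$$
Finally, $\|u_S\|^2\le k(2+\eta)^2\xi^2$. □

The Lasso does use about $\Lambda k$ features on some least squares problems. Take an integer $1\le N<\Lambda k$, write $\beta=(b,w)\in\mathbb R^k\times\mathbb R^N$, and put
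$$a=1+(\kappa-1)\sqrt{\frac{k}{\kappa N}}>1+\eta. \tag{11}$$
With the unit vector $v=(\kappa+1)^{-1/2}(\mathbf 1/\sqrt k,\ \sqrt{\kappa/N}\,\mathbf 1)$, let
$$Q(\beta)=\tfrac12\|\beta\|^2+\tfrac{\kappa-1}2\langle v,\beta\rangle^2-\langle\mathbf 1,b\rangle-a\langle\mathbf 1,w\rangle.$$
At $(t\frac{\kappa+1}{\kappa}\mathbf 1,0)$, the gradient has entries $2t-1$ on $b$ and $(a-1)t-a$ on $w$. Taking $t=1$ gives (1) with $\xi=1$.

For $\lambda\le1+\eta$, the Lasso solution is unique, hence constant on each block. If it had $w=0$, then $t=\max\{0,(1-\lambda)/2\}$ and $a-(a-1)t>\lambda$, contradicting optimality. So all $N$ entries of $w$ are nonzero, while Algorithm 1 uses at most $(1+16\kappa/\eta)k$ features.

## 3. Results

This section shows that the rates in Theorem 1 cannot be improved. The parameters $\kappa>1$ and $\eta>0$ are fixed rational numbers. All groups are singletons. Larger groups can be obtained by padding with coordinates that enter only a ridge term.

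The reductions start from Smooth Label Cover. An instance is a regular graph $(V,E)$ with a map $\pi_{ev}$ on the label set $\{1,\dots,R\}$ for each edge $e$ and endpoint $v$. A labeling satisfies $e=(u,v)$ if the two labels have the same image under $\pi_{eu}$ and $\pi_{ev}$. We use the following theorem of Guruswami, Raghavendra, Saket and Wu [17], as stated in [18, Theorem 2.1].

*For all $\zeta,\gamma>0$ there are $t=t(\zeta)$ and $R=R(\zeta,\gamma)$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances in which every map is at most $t$-to-one and, for every $v$ and $i\ne j$, a random edge $e$ at $v$ has $\pi_{ev}(i)=\pi_{ev}(j)$ with probability at most $\gamma$.*

The subspace encoding and decoding in the next lemma are those of [17,18]. Combining them with the Berry–Esseen theorem also follows these papers. The losses in Sections 3.1 and 3.2 are the new part.

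**Lemma 3.** *For all $\alpha\in(0,1)$ and $B\ge1$ there is an $R$ such that, given a rational subspace $\mathcal H\subseteq(\mathbb R^R)^V$, it is NP-hard to distinguish the following cases.*

- *YES: for some $b\in\mathcal H$, every $b_v$ is a standard basis vector.*
- *NO: every $b\in\mathcal H$ with $\|b\|^2\le B|V|$ has $\|b_v\|_\infty<\alpha$ for at least $(1-\alpha)|V|$ vertices.*

**Proof.** Put $M=8B/\alpha$, $\zeta=\frac\alpha2\big(\frac{\alpha^2}{4M}\big)^2$, $t=t(\zeta)$ and $\gamma=\frac\alpha8\big(\frac{\alpha^2}{16t^2M}\big)^2$. Define $\mathcal H$ by the equations
$$\sum_{i:\,\pi_{eu}(i)=l}b_{ui}=\sum_{i:\,\pi_{ev}(i)=l}b_{vi}\qquad\text{for all }e=(u,v)\text{ and all }l. \tag{12}$$
A satisfying labeling gives the YES case.

Suppose that some $b$ violates the NO case. Call $v$ *light* if $\|b_v\|^2\le M$. At most an $\alpha/8$ fraction of the vertices are not light. For light $v$, the sets
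$$L_v=\{i:|b_{vi}|\ge\alpha/2\},\qquad L'_v=\{i:|b_{vi}|\ge\alpha/(4t)\}$$
have sizes at most $4M/\alpha^2$ and $16t^2M/\alpha^2$. Choose a random oriented edge $e=(u,v)$. With probability at least $\alpha-\alpha/4-\alpha/4$, we have $\|b_u\|_\infty\ge\alpha$, both endpoints are light, and the two maps are injective on $L'_u$ and $L'_v$.

On such an edge, take $i$ with $|b_{ui}|\ge\alpha$ and put $l=\pi_{eu}(i)$. The left side of (12) has modulus at least $3\alpha/4$. On the right side, at most one index lies in $L'_v$, and the others contribute at most $\alpha/4$. So some $i'\in L_v$ has $\pi_{ev}(i')=l$. Label each light vertex uniformly from $L_v$ whenever this set is nonempty. In expectation, this satisfies at least a $\zeta$ fraction of the edges. □

**Lemma 4.** *Let $z$ have independent entries with a fixed nondegenerate, centered, finitely supported law. For every $\tau>0$ there is an $\alpha>0$, independent of the dimension, such that $\|b\|_\infty<\alpha$ implies*
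$$\mathbb P(\langle b,z\rangle\le-\tau)\le\tfrac12+\tau,\qquad|\mathbb E\tanh\langle b,z\rangle|\le\tau.$$

**Proof.** If $\|b\|\le\sqrt\alpha$, then $\mathbb E|\langle b,z\rangle|=O(\sqrt\alpha)$ and both claims follow. Otherwise, by the Berry–Esseen theorem, the distribution function of $\langle b,z\rangle$ is uniformly within $O(\|b\|_\infty/\|b\|)=O(\sqrt\alpha)$ of a centered normal one. The claims follow because the normal law is symmetric and $\tanh$ is odd with total variation $2$. □

We say that *factor $C$ is NP-hard* if it is NP-hard to distinguish instances satisfying (1) from instances with no admissible vector of sparsity at most $Ck$.

### 3.1. Least Squares

**Theorem 3.** *For globally $\kappa$-conditioned least squares, every factor $1\le C<(\kappa-1)/\eta$ is NP-hard.*

**Proof.** Choose a rational $q$ with $\eta/(\kappa-1)<2q<1/C$. Then choose $\tau\in(0,1/2)$ with
$$\tau\le2q-\frac{\eta}{\kappa-1},\qquad(1-\tau)\big(\tfrac12-\tau\big)>Cq.$$
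Let $\chi:\Omega\to\{0,1\}$ have mean $q$ on a finite set $\Omega$. Take $\alpha\le\tau$ from Lemma 4 for the law of $\chi-q$, and apply Lemma 3 with $B=(1+\eta+\kappa)^2/(q(1-q))$.

Index the features by $(v,\omega)\in V\times\Omega^R$, so that $d=|V||\Omega|^R$. Put $k=qd$, $\xi=1$ and
$$f_b(v,\omega)=\sum_{i=1}^Rb_{vi}\,(\chi(\omega_i)-q).$$
Let $P$ be the orthogonal projection onto $\{f_b:b\in\mathcal H\}$. It is rational, computable in polynomial time, and satisfies $P\mathbf 1=0$. Define
$$Q(\beta)=\tfrac12\|\beta-\mathbf 1\|^2+\tfrac{\kappa-1}{2}\|(I-P)\beta-2q\mathbf 1\|^2.$$
Since $\kappa-1$ is a sum of rational squares, this is a least squares loss with rational data. Its Hessian has spectrum in $\{1,\kappa\}$, and
$$\nabla Q(\beta)=\beta-\mathbf 1+(\kappa-1)(\beta-P\beta-2q\mathbf 1). \tag{13}$$

In the YES case, write $b_v=e_{i(v)}$ and put $\beta^*(v,\omega)=2\chi(\omega_{i(v)})$. This vector has $k$ nonzero entries and equals $2q\mathbf 1+2f_b$. So $\nabla Q(\beta^*)=\beta^*-\mathbf 1\in\{\pm1\}^d$, and (1) holds.

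In the NO case, let $\beta$ be admissible, and write $P\beta=f_b$ with $b\in\mathcal H$. Strong convexity gives
$$\|\beta\|\le\|\nabla Q(\beta)-\nabla Q(0)\|\le(1+\eta+\kappa)\sqrt d.$$
As $\|f_b\|^2=q(1-q)|\Omega|^R\|b\|^2$, it follows that $\|b\|^2\le B|V|$. Wherever $\beta(v,\omega)=0$, admissibility and (13) force
$$f_b(v,\omega)\le\frac{\eta}{\kappa-1}-2q\le-\tau.$$
By Lemmas 3 and 4, for at least $(1-\tau)|V|$ vertices this occurs for at most a $\frac12+\tau$ fraction of the $\omega$. Hence $\|\beta\|_0\ge(1-\tau)(\frac12-\tau)d>Ck$. □

Since $\eta$ can be taken arbitrarily small, every constant factor is NP-hard at the noise level itself, for every $\kappa>1$.

### 3.2. Logistic Regression

The second model in [1] is $\ell_2$-regularized logistic regression,
$$Q(\beta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_iX_{i\cdot}\beta}\big)+\frac{\mu}{2}\|\beta\|^2. \tag{14}$$
The reduction uses the fact that the centered sigmoid is odd. It has mean zero on a centered Gaussian, but it can have a nonzero mean on a skewed centered variable. A linear function cannot tell these two apart.

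**Theorem 4.** *For globally $\kappa$-conditioned losses of the form (14), every factor $1\le C\le\Lambda/500$ is NP-hard.*

**Proof.** Let $z$ have independent entries, equal to $1$ with probability $2/3$ and to $-2$ with probability $1/3$. Then $\mathbb Ez_1=0$, $\mathbb Ez_1^2=2$, and
$$c_0=\mathbb E\tanh z_1>0.186,\qquad c_1=\mathbb E[z_1\tanh z_1]\in[0,2].$$
Put $A=(\kappa-1)/(2\kappa)$ and $m=\lfloor C\rfloor+1\le\Lambda/250$. Then $Ac_0^2(\kappa-1)/m\ge125c_0^2\eta^2>4\eta^2$. We can therefore choose a rational $\sigma>0$ with
$$A\sigma^2/m<\kappa-1,\qquad r:=A\sigma c_0/m>2\eta.$$
Next choose a rational $a$ with $\max\{2+2\eta,r-2\}<a<r+2$, a number $\epsilon'\in(2+2\eta,a)$, and a positive integer $M$ with $A\sigma^2/m+a^2/M\le\kappa-1$. Take $\tau>0$ with $A\sigma\tau/m<a-\epsilon'$. Take $\alpha$ from Lemma 4, small enough that $(1-\alpha)m>C$. Apply Lemma 3 with $B=4a^2m$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$.

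Put $k=|V|$ and $\xi=2$. For $\beta=(b,w)\in(\mathbb R^R)^V\times(\mathbb R^m)^V$, define
$$Q(\beta)=\frac12\|\beta\|^2+\frac Am\sum_{v,j}\mathbb E\log\cosh\big(\langle(\Pi b)_v,z\rangle+\sigma w_{vj}\big)+M\sum_{v,j}\log\big(1+e^{-2aw_{vj}/M}\big).$$
We have $2\log\cosh u=\log(1+e^{2u})+\log(1+e^{-2u})-2\log2$, and each expectation is a finite sum with fixed rational weights. After samples are repeated, a positive multiple of $Q$ thus has the form (14) up to an additive constant, with $n=O(|V|)$. The multiple merely rescales $\xi$.

Since $(\log\cosh)''\le1$ and $z$ is centered, the second derivative of the two sums in a direction $(b',w')$ lies between $0$ and
$$2A\|b'\|^2+(A\sigma^2/m+a^2/M)\|w'\|^2.$$
So $Q$ is globally $\kappa$-conditioned. Also, whenever $w_{vj}=0$,
$$\frac{\partial Q}{\partial w_{vj}}=\frac{A\sigma}{m}\,\mathbb E\tanh\langle(\Pi b)_v,z\rangle-a. \tag{15}$$

In the YES case, take $\beta^*=(b,0)$, which has $k$ nonzero entries. Independence gives $\mathbb E[z\tanh\langle b_v,z\rangle]=c_1b_v$, and $\Pi b=b$. So the gradient in $b$ is $(1+Ac_1)b$, whose entries lie in $[0,2]$. By (15), the gradient in $w$ has entries $r-a\in[-2,2]$. Thus (1) holds.

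In the NO case, suppose that $\|\beta\|_0\le Ck$ and $\|\nabla Q(\beta)\|_\infty\le\epsilon'$. Since $\|\nabla Q(0)\|_\infty=a$,
$$\|\beta\|^2\le\langle\nabla Q(\beta)-\nabla Q(0),\beta\rangle\le2a\sqrt{mk}\,\|\beta\|.$$
Hence $\|\Pi b\|^2\le B|V|$. By Lemmas 3 and 4, the right side of (15) is below $-\epsilon'$ for at least $(1-\alpha)k$ vertices. At each of them, all $m$ entries $w_{vj}$ must be nonzero. Then $\|\beta\|_0\ge(1-\alpha)mk>Ck$, a contradiction. □

Because $\epsilon'>(1+\eta)\xi$, the output of a proposed algorithm can be checked in finite precision.

### 3.3. General Convex Smooth Functions

When $Q$ is accessed only through values and gradients, no complexity assumption is needed, and the constant in Proposition 1 is asymptotically exact.

**Theorem 5.** *Let $1\le C<\Lambda$ and let $k$ be large. Consider any randomized algorithm that makes at most $2^k$ queries. On some globally $\kappa$-conditioned $Q$ in dimension $O(k)$ that satisfies (1), it finds an admissible vector of sparsity at most $Ck$ with probability at most $2^{1-k}$.*

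**Proof.** Fix $C'\in(C,\Lambda)$. Put $N=\lceil C'k\rceil$ and $\xi=1$, and define $a$ by (11). For large $k$, the number $a-1-\eta$ lies between two positive constants. Let $\gamma\in(0,\kappa^{-1/2}]$ be a constant and $p$ a dimension, both chosen below.

For $\beta=(b,w)\in\mathbb R^p\times\mathbb R^N$ and a $k$-subset $S\subseteq\{1,\dots,p\}$, define the unit vector $v_S=(\kappa+1)^{-1/2}(\mathbf 1_S/\sqrt k,\ \sqrt{\kappa/N}\,\mathbf 1)$ and the closed convex cones
$$K_0=\{\beta:\ w\le0,\ \gamma\|b\|+\langle\mathbf 1,w\rangle/\sqrt N\le0\},\qquad K_S=K_0\cap\{\beta:\langle v_S,\beta\rangle\le0\}.$$
Put
$$Q_S(\beta)=\tfrac12\|\beta\|^2+\tfrac{\kappa-1}2\operatorname{dist}(\beta,K_S)^2-\langle\mathbf 1,b\rangle-a\langle\mathbf 1,w\rangle,$$
and define $Q_0$ in the same way from $K_0$. The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex, with the $1$-Lipschitz gradient $\beta-\operatorname{proj}_K\beta$. So all these functions are globally $\kappa$-conditioned.

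*Each $Q_S$ satisfies (1).* Take $\beta^*=(\frac{\kappa+1}{\kappa}\mathbf 1_S,0)$. Its projection onto the half-space $\langle v_S,\cdot\rangle\le0$ is $(\mathbf 1_S,-\sqrt{k/(\kappa N)}\,\mathbf 1)$. This point lies in $K_0$, so it is also the projection onto $K_S$. It follows that $\nabla Q_S(\beta^*)=(2\cdot\mathbf 1_S-\mathbf 1,-\mathbf 1)$.

*The function $Q_0$ has no sparse admissible vector.* For any $\beta$, write $(b',w')=\operatorname{proj}_{K_0}\beta$. Given $w'$, the vector $b'$ is the projection of $b$ onto a centered ball, so $b'=tb$ with $t\in[0,1]$.

Suppose that $\beta$ is admissible for $Q_0$ and $\|\beta\|_0\le Ck$. As in the proof of Theorem 4, $\|\beta\|\le2a\sqrt{Ck}$. At least $N-Ck$ indices have $w_j=0$, and at each of them admissibility forces $w'_j\le-(a-1-\eta)/(\kappa-1)<0$. The second constraint of $K_0$ is then tight, since otherwise increasing such a $w'_j$ would reduce the distance. Therefore
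$$2a\gamma\sqrt{Ck}\ge\gamma\|b'\|=-\frac{\langle\mathbf 1,w'\rangle}{\sqrt N}\ge\frac{(N-Ck)(a-1-\eta)}{(\kappa-1)\sqrt N}.$$
The right side is at least a positive constant times $\sqrt k$. We fix $\gamma$, independently of $k$ and $p$, so small that this is impossible.

*A query rarely separates $Q_S$ from $Q_0$.* Suppose that
$$\langle\mathbf 1_S,b\rangle\le\gamma\sqrt k\,\|b\|. \tag{16}$$
Then $\sqrt{\kappa+1}\,\langle v_S,(b',w')\rangle\le(1-\sqrt\kappa)\gamma\|b'\|\le0$. The two projections of $\beta$ coincide, so $Q_S$ and $Q_0$ have the same value and gradient at $\beta$.

Put $m=\lceil4k/\gamma^2\rceil$ and $p=\lceil2^{12/\gamma^2}\rceil m$. For fixed $b$, let $T$ index its $m$ largest entries in modulus. Then
$$\langle\mathbf 1_S,b\rangle\le\big(\sqrt{|S\cap T|}+k/\sqrt m\big)\|b\|.$$
So (16) can fail only if $|S\cap T|>\gamma^2k/4$. For a uniformly random $S$, this has probability at most $2^k(m/p)^{\gamma^2k/4}\le4^{-k}$.

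Finally, fix the random bits of the algorithm and run it on $Q_0$. Except with probability $(2^k+1)4^{-k}\le2^{1-k}$ over $S$, all its queries and its output satisfy (16). In that event it behaves identically on $Q_S$, and it fails there. Averaging over the random bits gives a set $S$ as claimed. □

## 4. Discussion

For $\kappa\ge2$ and $0<\eta\le1$, and unless $\mathrm P=\mathrm{NP}$, stopping at $(1+\eta)$ times the noise level multiplies the number of groups by $\Theta(\kappa/\eta)$ for least squares and by $\Theta(\kappa/\eta^2)$ for logistic regression. Restricted strong convexity constants therefore do not determine the cost of the gradient test. What helps least squares is that the set of vectors passing the test is convex, so that the anchor (4) can be computed. For general losses in the oracle model, the group Lasso is optimal up to a factor that tends to $1$ as $\eta\to0$.

All bounds are worst-case, and random designs may behave better. We have not determined the exact constants for the two explicit models, the optimal dependence on $\kappa-1$ for least squares as $\kappa\to1$, or the behavior of Group-FoBa-OMP at exactly $\epsilon=\sqrt\kappa\,\xi$.
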